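\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Borrowing degrees of freedom in multigroup confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $p$ normal populations has its own unknown variance and supplies a fixed number $n\ge2$ of observations. The $1-\alpha$ $t$-interval for a group mean then has width of order $\alpha^{-1/(n-1)}$. Hierarchical models give much narrower intervals, but their coverage holds only on average. We study how much of this gain remains when coverage is required at all fixed means and variances.

Under moment conditions on the across-group distribution, procedures with constant group-specific coverage, such as those of Yu and Hoff, cannot improve on the order of the $t$-interval. We show that the best procedures with coverage \emph{at least} $1-\alpha$ have strictly smaller expected width for every $\alpha<1/2$. Their width is of order $\alpha^{-1/n}$, with a constant that we identify. Both optima are attained as $p\to\infty$ by confidence regions that need no knowledge of the across-group distribution. For simultaneous coverage, with normal means and independent inverse-gamma variances of shape $a>1/2$, we find the optimal order of the average width for all $p$ and all $\alpha\le1/2$, and attain it with one explicit interval procedure. At a fixed level this order is $p^{1/(2n+2a)}$ if $n$ is even or $a>1$, and slightly larger otherwise. The orders for Bonferroni $t$-intervals and moderated $t$-intervals are $p^{1/(n-1)}$ and $p^{1/(n-1+2a)}$.
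\end{abstract}

\section{Introduction}

Many studies collect a few observations from each of many related groups. If the groups may differ in variability, the usual model is
\[
Y_{1,j},\ldots,Y_{n,j}\sim\text{i.i.d.}\ N(\theta_j,\sigma_j^2),\qquad j=1,\ldots,p,
\]
independently across groups. The direct $t$-interval for $\theta_j$ rests on $n-1$ degrees of freedom. It is very wide when $n$ is small, especially at the small error rates needed for multiple comparisons. The common remedy is to treat the pairs $(\theta_j,\sigma_j)$ as a sample from a distribution $H$, for example
\begin{equation}
\theta_j\sim N(\mu,\tau^2),\qquad 1/\sigma_j^2\sim\text{gamma}(a,b),\qquad\text{independently}.
\label{eq:hm}
\end{equation}
The model for the variances leads to the moderated $t$-statistic of \citet{smyth}, which has $n-1+2a$ degrees of freedom. The resulting intervals have the nominal coverage on average over the variances, but not for a given group.

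\citet{yuhoff} showed that a hierarchical model can instead be used only to choose among procedures that are valid without it. Their ``frequentist, assisted by Bayes'' (FAB) intervals extend those of \citet{pratt63} and have \emph{constant coverage}:
\begin{equation}
\Pr(\theta_j\in C^j\mid\bs\theta,\bs\sigma)=1-\alpha\quad\text{for all }j,\bs\theta,\bs\sigma .
\label{eq:const}
\end{equation}
They proved asymptotic optimality when the groups share one variance. For unequal variances they proposed a procedure based on (\ref{eq:hm}) and left the question of optimality open.

In this article we find the smallest expected width available for heteroscedastic groups. Besides (\ref{eq:const}), we consider \emph{group-specific validity} and \emph{simultaneous validity}:
\begin{align}
\Pr(\theta_j\in C^j\mid\bs\theta,\bs\sigma)&\ge1-\alpha\quad\text{for all }j,\bs\theta,\bs\sigma,\label{eq:valid}\\
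\Pr(\theta_j\in C^j\text{ for every }j\mid\bs\theta,\bs\sigma)&\ge1-\alpha\quad\text{for all }\bs\theta,\bs\sigma.\label{eq:sim}
\end{align}
Width is averaged over groups and over $H$, and $n\ge2$ is fixed. The optimal orders are as follows.
\begin{center}
\begin{tabular}{lll}
requirement & optimal order & conditions\\ \hline
constant coverage & $\alpha^{-1/(n-1)}$ & moment conditions on $H$\\
group-specific validity & $\alpha^{-1/n}$ & moment conditions on $H$\\
simultaneous validity & $\alpha^{-1/n}+(p/\alpha^2)^{1/(2n+2a)}$ & model (\ref{eq:hm}) with $a>1$
\end{tabular}
\end{center}
A $t$-quantile with $\nu$ degrees of freedom grows like $\alpha^{-1/\nu}$, and its Bonferroni version like $p^{1/\nu}$. In these terms, constant coverage allows no degrees of freedom to be borrowed, and group-specific validity allows exactly one. Simultaneous validity at a fixed level allows $n+1+2a$, which is more than the moderated $t$-statistic gains by assuming its model to be true. For the first two rows we also obtain sharp constants and adaptive procedures. For the third we treat the whole range $a>1/2$ in which the expected width can be finite. When $a\le1$ the answer depends on the parity of $n$.

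The exponents have a simple explanation. Consider a group whose mean lies at a large distance $D$ from the others. Its data look typical only if its standard deviation is large and all $n$ observations happen to fall among those of the other groups. The probability of this is at most of order $D^{-n}$. The $t$-test notices only that the observations are close to each other, which can have probability of order $D^{-(n-1)}$. This accounts for the first extra degree of freedom. Simultaneous coverage is threatened only if there are about $D^n$ distant groups. That many can be detected, unless they are masked by random fluctuations among the roughly $pD^{-2a}$ groups whose standard deviations exceed $D$. Equating $D^n$ with $(pD^{-2a})^{1/2}$ gives the last exponent.

Several earlier ideas are used here. \citet{lehmannstein} found that the one-sided $t$-test is not most powerful when $\alpha<1/2$ and non-similar tests are allowed. Bounded intervals from a single normal observation and a guess at its mean go back to Stein and to \citet{abbott}. \citet{portnoy} studies their optimality, and \citet{gerard} gives Bayesian derivations and extensions. Our group-specific intervals exploit the same mechanism. Least favorable distributions for such testing problems can be approximated by the methods of \citet{emw}. Later work on FAB regions, including \citet{burris} and \citet{cortinovis}, retains constant coverage.

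Other approaches use different guarantees. \citet{hwang} and \citet{armstrong} construct intervals with average coverage, while \citet{ignatiadissen} and \citet{ignatiadisroquain} study variance moderation for false discovery rate control. \citet{su} obtains optimal simultaneous widths under unknown correlations as $n$ grows. Our simultaneous lower bound uses the link between honest confidence sets and detection \citep{li}, together with moment matching as in \citet{lns}. The latter authors found a related parity effect in the estimation of $L_r$ norms.

Section 2 treats a single group with $H$ given. Section 3 gives the multigroup procedures and their optimality properties. Section 4 has a numerical example and Section 5 a discussion. All proofs are in the appendix.

\section{FAB intervals with an unknown variance}

Let $Y=(Y_1,\ldots,Y_n)$ be a sample from $N(\theta,\sigma^2)$, with density $f_{\theta,\sigma}$, sample mean $\bar Y$ and sample variance $S^2$. Throughout, $n\ge2$, $0<\alpha\le1/2$, and $t_\gamma$ is the $\gamma$-quantile of the $t_{n-1}$ distribution. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the Lebesgue measure of a set, and $\one$ for the vector of ones.

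A confidence region procedure $C$ is jointly measurable in the data and the candidate value, and may be randomized. It is \emph{valid} if its coverage is at least $1-\alpha$ for all $(\theta,\sigma)$. Its risk under a distribution $H$ for $(\theta,\sigma)$ is its expected width. By Fubini's theorem \citep{pratt61}, this is
\begin{equation}
\E|C|=\int\Pr(\xi\in C)\,d\xi,
\label{eq:pratt}
\end{equation}
where $Y$ has the marginal density $m=\int f_{\theta,\sigma}\,dH$. Let $R_\ge(H,\alpha)$ be the infimum of the risk over valid procedures, and $R_=(H,\alpha)$ the infimum over those with constant coverage. We call $H$ \emph{regular} if
\[
\E\big[\,|\theta|+\sigma+\sigma^{-n-1}\big]<\infty .
\]
Model (\ref{eq:hm}) is regular if and only if $a>1/2$.

\subsection{The limits of constant coverage}

It is enough to invert $t$-tests whose two tail probabilities depend on the candidate value $\xi$ and on the distance $r=\|y-\xi\one\|$. This is a version of the complete class theorem of \citet{matthes}.

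\begin{lemma}\label{lem:form}
For every procedure there is a nonrandomized one of the form
\begin{equation}
C(y)=\Big\{\xi:\ t_{u(\xi,r)}<\frac{\bar y-\xi}{s/\sqrt n}<t_{1-v(\xi,r)}\Big\},\qquad u,v\ge0,\quad u+v\le1,
\label{eq:form}
\end{equation}
that has the same coverage and no larger expected width at every $(\theta,\sigma)$. The coverage is constant at $1-\alpha$ if and only if, for each $\xi$, $u(\xi,r)+v(\xi,r)=\alpha$ for almost every $r$.
\end{lemma}

The FAB $t$-intervals of \citet{yuhoff} have $u=\alpha w(\xi)$ and $v=\alpha(1-w(\xi))$. More generally, constant coverage lets the error be moved between the two tails, but not between different values of $r$. The most that can then be gained is the replacement of a two-sided quantile by a one-sided one. The argument is that of \citet{pratt61}.

\begin{proposition}\label{prop:const}
Every procedure with constant coverage has expected width at least $2t_{1-\alpha}\E[S]/\sqrt n$ at every $(\theta,\sigma)$. If $H$ is regular, then
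\[
0\le R_=(H,\alpha)-2t_{1-\alpha}\E[S]/\sqrt n\le\E|\bar Y| ,
\]
and so $\alpha^{1/(n-1)}R_=(H,\alpha)$ has a positive finite limit as $\alpha\to0$.
\end{proposition}

\subsection{Gaining a degree of freedom}

A valid procedure may concentrate its error on those distances $r$ that are likely under $H$. To describe the gain, let
\[
V(y)=\big|\{y'\in\mathbb R^n: m(y')\ge m(y)\}\big|
\]
be the volume of the smallest highest-density prediction region that contains $y$.

\begin{theorem}\label{thm:one}
Let $H$ be regular.
\begin{enumerate}
\item $R_\ge(H,\alpha)<R_=(H,\alpha)$ for every $\alpha<1/2$.
\item As $\alpha\to0$,
\[
\alpha^{1/n}R_\ge(H,\alpha)\ \longrightarrow\ K(H)=\sqrt{\frac{2}{\pi e}}\ \E\big[V(Y)^{1/n}\big]\in(0,\infty).
\]
This limit is attained by nonrandomized interval procedures.
\end{enumerate}
\end{theorem}

Thus constant coverage has a cost for every regular $H$, and the ratio $R_=/R_\ge$ grows like $\alpha^{-1/\{n(n-1)\}}$.

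For conjugate distributions the limit is attained by an interval with a closed form. Given a guess $\mu$ and a weight $B\in(0,1]$, define
\begin{equation}
C_{\mu,B}(y)=\bar y\pm\Big\{(k^2-1)\frac{n-1}{n}s^2+k^2B(\bar y-\mu)^2\Big\}^{1/2}.
\label{eq:closed}
\end{equation}
Here $k=k(n,B,\alpha)$ is the smallest $k\ge1$ such that
\begin{equation}
\sup_{\delta\in\mathbb R}\ \Pr\big\{Z^2>(k^2-1)\chi^2_{n-1}+k^2B(Z+\delta)^2\big\}\le\alpha,
\label{eq:k}
\end{equation}
with $Z$ standard normal and independent of $\chi^2_{n-1}$. Setting $B=0$ would give the standard $t$-interval. For $B>0$, the deviation $\bar y-\mu$ serves as one more residual.

\begin{proposition}\label{prop:closed}
The interval $C_{\mu,B}$ is valid, and $k\le(\alpha\sqrt B)^{-1/n}$. If $H$ is regular and $\theta\mid\sigma\sim N\{\mu,\sigma^2(1-B)/(nB)\}$, then the ratio of the risk of $C_{\mu,B}$ to $R_\ge(H,\alpha)$ tends to one as $\alpha\to0$.
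\end{proposition}

The distribution of $\sigma$ does not have to be specified in order to compute this interval.

\section{Empirical FAB procedures for multigroup data}

Write $Y_j$ for the data from group $j$. The risk of a multigroup procedure $\bs C=(C^1,\ldots,C^p)$ is
\[
R(\bs C,H)=\frac1p\sum_{j=1}^p\E|C^j|,
\]
where the pairs $(\theta_j,\sigma_j)$ are i.i.d.\ from $H$. As in \citet{yuhoff}, we tune the procedure for group $j$ with data from the other groups only. For example, (\ref{eq:closed}) satisfies (\ref{eq:valid}) whenever $\mu$ and $B$ are estimated in this way.

\subsection{Asymptotically optimal group-specific procedures}

The risk (\ref{eq:pratt}) depends on $H$ only through $m$, which can be estimated directly. For $p\ge2$, let $\hat m_j$ be the histogram of $\{Y_l:l\ne j\}$ on cubes of side $p^{-1/(4n)}$. We will use a default interval $C_0$ for remote candidate values:
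\begin{itemize}
\item under (\ref{eq:valid}), let $C_0=C_{0,1}$ and $\kappa=1+\alpha^{-1/n}$;
\item under (\ref{eq:const}), let $C_0$ be the standard $t$-interval and $\kappa=1+t_{1-\alpha/2}$.
\end{itemize}
Put $I=[-\kappa\log p,\kappa\log p]$. For each of the countably many values of $\hat m_j$, choose a nonrandomized single-group procedure $\tilde C$ that minimizes $\int|\tilde C(y)\cap I|\,\hat m_j(y)\,dy$ to within $1/p$, subject to the coverage requirement. By (\ref{eq:pratt}), this amounts to choosing nearly most powerful tests against $\hat m_j$. Report
\begin{equation}
\hat C^j=\{\tilde C(Y_j)\cap I\}\cup\{C_0(Y_j)\setminus I\}.
\label{eq:adapt}
\end{equation}

\begin{theorem}\label{thm:adapt}
The procedure $\hat{\bs C}$ constructed under (\ref{eq:valid}) satisfies (\ref{eq:valid}) for every $p\ge2$. For every regular $H$, all procedures satisfying (\ref{eq:valid}) have risk at least $R_\ge(H,\alpha)$, and
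\[
\sup_{0<\alpha\le1/2}\ \frac{R(\hat{\bs C},H)}{R_\ge(H,\alpha)}\ \longrightarrow\ 1\qquad\text{as }p\to\infty .
\]
The same statements hold with (\ref{eq:const}) and $R_=$ in place of (\ref{eq:valid}) and $R_\ge$.
\end{theorem}

The second version is an asymptotically optimal constant-coverage procedure for heteroscedastic groups, and needs no parametric model for $H$. By Theorem \ref{thm:one}, for each $\alpha<1/2$ and all large $p$ the first version has smaller risk than every constant-coverage procedure, including those that know $H$. The regions (\ref{eq:adapt}) need not be intervals.

\subsection{A rate-optimal simultaneous procedure}

A Bonferroni correction of the best group-specific procedure has width of order $(p/\alpha)^{1/n}$. It guards against the possibility that every group has a distant mean, which the data can rule out. We use intervals of the form
\begin{equation}
C^j=[-\hat D_jM_j,\ \hat D_jM_j],\qquad M_j=\max\{1,|Y_{1,j}|,\ldots,|Y_{n,j}|\}.
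\label{eq:simint}
\end{equation}
Any other fixed origin and unit could be used. For a fixed multiplier $D\ge2$, group $j$ is missed with probability at most $D^{-n}h_D(\theta_j,\sigma_j)$, where
\[
h_D(\theta,\sigma)=1(|\theta|>D)\min(1,|\theta|/\sigma)^n .
\]
We therefore look for the smallest $D$ at which the data show that $\sum_jh_D(\theta_j,\sigma_j)$ is at most of order $\alpha D^n$.

Counting the groups with large observations is not enough, as it confuses large means with large variances. To tell them apart, form the complex number
\[
W_j=\tfrac12(Y_{1,j}+Y_{2,j})+\tfrac{\mathrm i}{2}(Y_{1,j}-Y_{2,j}).
\]
Given its modulus, its argument has a von Mises distribution. Hence for even $\ell$,
\begin{equation}
\E\big[\cos(\ell\arg W_j)\,\big|\,|W_j|,\theta_j,\sigma_j\big]=A_\ell\big(2|W_j||\theta_j|/\sigma_j^2\big),
\label{eq:bessel}
\end{equation}
where $A_\ell=I_\ell/I_0$ is a ratio of modified Bessel functions. For $\ell\ge2$ this ratio is continuous and positive on $(0,\infty)$, is asymptotic to $(x/2)^\ell/\ell!$ at zero, and tends to one at infinity. It therefore lies between two positive multiples of $\min(1,x)^\ell$.

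For even $n$, the choice $\ell=n$ matches the power in $h_D$. For odd $n$ we interpolate between the two neighboring even powers. Let
\[
\ell_\pm=n,\ \ \Lambda=1\quad(n\text{ even}),\qquad\qquad
\ell_\pm=n\pm1,\ \ \Lambda=\max(1,\alpha D)^{1/(n+2)}\quad(n\text{ odd}),
\]
so that $\Lambda=\Lambda(D)$, and define
\[
\psi_D(w)=1(|w|>D)\min\Big(\frac{|w|}{D},\Lambda\Big)\cos(\ell_+\arg w)+\frac{1(|w|>\Lambda D)}{\Lambda}\cos(\ell_-\arg w).
\]
Set
\[
c_n=\frac12\min_{\ell\in\{\ell_-,\ell_+\}}\inf_{x>0}\frac{A_\ell(x)}{\min(1,x)^\ell}\in(0,1/2],\qquad \varepsilon=\frac{c_n}{14},\qquad X_{D,l}=\frac{\psi_D(W_l)}{\varepsilon\alpha D^n}.
\]
With $\mathcal D$ the set of powers of two that satisfy $\alpha D^n\ge(4/\varepsilon)^2$, the multiplier in (\ref{eq:simint}) is
\[
\hat D_j=\min\{D\in\mathcal D:T_{D,j}\le1\},\qquad T_{D,j}=\sum_{l\ne j}(X_{D,l}+X_{D,l}^2).
\]
It is finite because $T_{D,j}=0$ for large $D$. No hyperparameter of (\ref{eq:hm}) is used or estimated.

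To state the risk, let $J(D)=1+\int_1^{\Lambda(D)}x^{1-2a}\,dx$, and let $D_*$ be the unique positive solution of
\begin{equation}
\alpha^2D^{2n+2a}=pJ(D).
\label{eq:dstar}
\end{equation}
If $n$ is even or $a>1$, then $J$ is bounded and $D_*$ is of order $(p/\alpha^2)^{1/(2n+2a)}$.

\begin{theorem}\label{thm:sim}
The intervals (\ref{eq:simint}) satisfy (\ref{eq:sim}) for all $p\ge1$ and $\alpha\le1/2$. Let $H$ be given by (\ref{eq:hm}) with $\tau>0$ and $a>1/2$. There are positive constants $K_1$ and $K_2$, depending only on $n$ and $H$, such that for all $p\ge1$ and $\alpha\le1/2$:
\begin{enumerate}
\item the intervals (\ref{eq:simint}) have risk at most $K_1(\alpha^{-1/n}+D_*)$;
\item every region procedure satisfying (\ref{eq:sim}), even one that depends on $H$, has risk at least $K_2(\alpha^{-1/n}+D_*)$.
\end{enumerate}
In particular, for fixed $\alpha$ and $p\to\infty$ the optimal risk is of exact order
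\[
\begin{cases}
p^{1/(2n+2a)}&\text{if $n$ is even or $a>1$},\\
(p\log p)^{1/(2n+2)}&\text{if $n$ is odd and $a=1$},\\
p^{1/\{2n+2a-2(1-a)/(n+2)\}}&\text{if $n$ is odd and $1/2<a<1$}.
\end{cases}
\]
\end{theorem}

When $a\le1/2$, every valid procedure has infinite risk, by (\ref{eq:floor}) below. In each case of the theorem, the order is polynomially smaller than the order $p^{1/(n-1+2a)}$ of Bonferroni moderated $t$-intervals with known hyperparameters. It is polynomially larger than the order $\sqrt{\log p}$ of the intervals $\mu\pm\tau z_{1-\alpha/(2p)}$, whose simultaneous coverage holds only on average over (\ref{eq:hm}).

\section{An example with small groups}

Consider groups of size two. The table gives expected widths in units of $\sigma$ when the guess $\mu$ is correct. The constant-coverage column is the lower bound of Proposition \ref{prop:const}, which applies to every FAB $t$-interval.
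\begin{center}
\begin{tabular}{cccc}
$\alpha$ & $t$-interval & any constant-coverage procedure & $C_{\mu,1}$\\ \hline
0.05 & 14.3 & at least 7.1 & 4.7\\
0.01 & 71.8 & at least 35.9 & 10.7
\end{tabular}
\end{center}
The last column is $\{\pi(k^2-1/2)\}^{1/2}$, an upper bound that follows from polar coordinates and Jensen's inequality. It uses the approximate solutions $k\approx2.72$ and $k\approx6.07$ of (\ref{eq:k}). As with Pratt's interval, the width grows linearly in $|\theta-\mu|$ when the guess is poor.

For larger groups the advantage needs smaller error rates. Take $n=3$ and $H$ a point mass. At $\alpha=0.05$, the first-order approximation $K(H)\alpha^{-1/3}$ is $3.4\sigma$ and the constant-coverage bound is $3.0\sigma$, so little gain should be expected. At $\alpha=0.001$ the two values are about $12\sigma$ and $23\sigma$.

\section{Discussion}

When the variance is known, a Bayes-optimal test uses its whole error rate, and nothing is lost by asking for constant coverage. Unknown group-specific variances change this. Overcoverage at some values of the variance is what allows the deviation of a group from the others to act as an extra residual. One degree of freedom is also the most that can be had, since any single group may be unlike all the rest. Under simultaneous coverage, the price of multiplicity depends on how many groups could be exceptional, and that number can be bounded from the data.

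The results have some limitations. The procedures of Section 3 assume a common sample size, although (\ref{eq:closed}) can be used with any sizes. The constants in (\ref{eq:simint}) were chosen for the proof, and we do not claim that these intervals are competitive for moderate $p$. We have not found the sharp constant in Theorem \ref{thm:sim}. Finally, Theorem \ref{thm:adapt} concerns a different constant-coverage procedure from that of \citet{yuhoff}, and does not address the convergence of their plug-in estimates.

\appendix
\section*{Appendix: Proofs}

For a single-group procedure, let $\varphi_\xi(y)=\Pr(\xi\notin C\mid Y=y)$. We use two elementary facts. Maximizing over the variance gives
\begin{equation}
\sup_\sigma f_{\xi,\sigma}(y)=\big(2\pi e\|y-\xi\one\|^2/n\big)^{-n/2}.
\label{eq:sup}
\end{equation}
By (\ref{eq:pratt}) and the Neyman--Pearson lemma, a valid procedure with $\alpha\le1/2$ satisfies
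\begin{equation}
\E\big[\,|C|\mid\theta,\sigma\big]\ge\int\Phi\big(-\sqrt n|\xi-\theta|/\sigma\big)\,d\xi=\sigma\sqrt{2/(\pi n)}.
\label{eq:floor}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:form}]
Fix $\xi$ and $r$, and let $\langle\cdot\rangle$ denote the average over the sphere $\|y-\xi\one\|=r$. Put $\rho=\sqrt n(\bar y-\xi)/r\in[-1,1]$. The $t$-statistic is the increasing function $\sqrt{n-1}\,\rho/\sqrt{1-\rho^2}$ of $\rho$, and has the $t_{n-1}$ distribution when $y$ is uniform on the sphere. On the sphere, $f_{\theta,\sigma}$ is proportional to
\begin{equation}
\exp\{\sqrt n(\theta-\xi)r\rho/\sigma^2\},
\label{eq:sphere}
\end{equation}
which is convex in $\rho$.

If $\langle\varphi_\xi\rangle$ is $0$ or $1$, take $u=v=\langle\varphi_\xi\rangle/2$. Otherwise consider the tests $\varphi^*=1(\rho\le\rho_1)+1(\rho\ge\rho_2)$ whose tail probabilities satisfy $u+v=\langle\varphi_\xi\rangle$. As $u$ increases, $\langle\rho\varphi^*\rangle$ decreases continuously and strictly, from the largest to the smallest value possible for a test of this size. So exactly one $u$ gives $\langle\rho\varphi^*\rangle=\langle\rho\varphi_\xi\rangle$, and it is measurable in $(\xi,r)$.

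Let $L$ be the affine function of $\rho$ that agrees with $f_{\theta,\sigma}$ at $\rho_1$ and $\rho_2$. Convexity gives $(\varphi^*-\varphi_\xi)(f_{\theta,\sigma}-L)\ge0$. Hence $\langle(\varphi^*-\varphi_\xi)f_{\theta,\sigma}\rangle\ge0$, with equality if $\theta=\xi$. Integrating over $r$ and applying (\ref{eq:pratt}) proves the first claim. The error rate at $(\xi,\sigma)$ is the expectation of $u+v$ when $r\sim\sigma\chi_n$. The second claim follows from the completeness of this scale family.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:const}]
Under constant coverage, $\langle\varphi_\xi\rangle=\alpha$ on almost every sphere. By (\ref{eq:sphere}), the most powerful such test against $(\theta,\sigma)$ is a one-sided $t$-test. With $U=t_{1-\alpha}S/\sqrt n$, (\ref{eq:pratt}) gives
\[
\E|C|\ge\E(\bar Y+U-\theta)_++\E(\theta-\bar Y+U)_+\ge2\E U .
\]
For the upper bound, accept $\xi\ge0$ when $\xi<\bar Y+U$, and accept $\xi<0$ when $\xi>\bar Y-U$. This procedure has constant coverage and width at most $2U+|\bar Y|$. Finally, $\alpha^{1/(n-1)}t_{1-\alpha}$ has a positive finite limit.
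\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{Part 1.} Since $\|\nabla f_{\theta,\sigma}\|$ is bounded by a multiple of $\sigma^{-n-1}$, the density $m$ is continuously differentiable. By (\ref{eq:sphere}), on each sphere about $\xi\one$ it is a strictly convex function of $\rho$, unless $\theta=\xi$ almost surely. This exception occurs for at most one $\xi$, where we use the ordinary $t$-test.

For any other $\xi$, let $q(\xi,r)$ be the $1-\alpha$ quantile of $m$ on the sphere of radius $r$, and reject $\xi$ when $m(y)>q(\xi,r)$. This test has size $\alpha$ on each sphere and maximizes power against $m$ among such tests. The resulting procedure therefore has risk $R_=(H,\alpha)<\infty$. The function $q$ is continuous, because $m$ is locally uniformly continuous.

The function $\xi\mapsto m(\xi\one)$ is positive and vanishes at $\pm\infty$, so it has a positive derivative at some $\xi_0$. This point is not exceptional, as the derivative at an exceptional point is zero. By symmetry, $\nabla m(\xi_0\one)$ is parallel to $\one$. Thus, for some $\gamma>0$, on small spheres about $\xi_0\one$ we have uniformly
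\[
m(y)=m(\xi_0\one)+\gamma r\rho+o(r),\qquad q(\xi_0,r)=m(\xi_0\one)+\gamma r\rho_\alpha+o(r).
\]
Here $\rho_\alpha$ is the $1-\alpha$ quantile of $\rho$, which lies in $(0,1)$ because $\alpha<1/2$. Take $r_2$ small and $r_1=\rho_\alpha r_2/4$. Choose $y_1$ at distance $r_1$ with $\rho=1$, and $y_2$ at distance $r_2$ with $\rho=\rho_\alpha/2$. Then
\[
q(\xi_0,r_1)<m(y_1)<m(y_2)<q(\xi_0,r_2).
\]

By continuity there are balls $F_1\ni y_1$ and $F_2\ni y_2$ of equal volume, with $\sup_{F_1}m<\inf_{F_2}m$, that have the following properties for all $\xi$ in an interval about $\xi_0$. The test rejects on $F_1$ and accepts on $F_2$, and all of $F_2$ is farther from $\xi\one$ than all of $F_1$. For these $\xi$, change the test so that it accepts on $F_1$ and rejects on $F_2$. This lowers the error rate for every $\sigma$, since $f_{\xi,\sigma}$ decreases with distance from $\xi\one$. It also strictly raises the power against $m$. Part 1 follows from (\ref{eq:pratt}).

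\emph{Part 2.} For fixed $\bar y$, the density $m$ is strictly decreasing in $s$, so its level sets are null. Hence $\{V\le v\}$ is an upper level set of $m$ with volume $v$, and
\begin{equation}
\int\varphi\,m\le\Pr\{V(Y)\le v\}\qquad\text{whenever }0\le\varphi\le1\text{ and }\int\varphi\le v.
\label{eq:bath}
\end{equation}
Let $\omega_n$ be the volume of the unit ball. Applying (\ref{eq:bath}) to balls about the origin gives $0<\E V^{1/n}\le\omega_n^{1/n}\E\|Y\|<\infty$.

Take any valid procedure for each $\alpha$. Fix $x\neq0$ and put $\xi=x\alpha^{-1/n}/\sqrt{2\pi e}$. As $\alpha\to0$, $f_{\xi,|\xi|}/\alpha\to|x|^{-n}$ uniformly on bounded sets. Validity at $(\xi,|\xi|)$ therefore gives $\limsup\int_F\varphi_\xi\le|x|^n$ for every ball $F$. Using (\ref{eq:bath}) and then letting $F$ grow,
\[
\liminf_{\alpha\to0}\Pr(\xi\in C)\ge\Pr\{V(Y)^{1/n}>|x|\}.
\]
Changing variables from $\xi$ to $x$ in (\ref{eq:pratt}) and applying Fatou's lemma gives $\liminf\alpha^{1/n}R_\ge\ge K(H)$.

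Conversely, fix $\epsilon\in(0,1)$ and take the interval centered at zero with half-width
\[
\max\Big\{\frac{|\bar y|}{\epsilon},\ \frac{(V(y)/\alpha)^{1/n}}{(1-\epsilon)\sqrt{2\pi e}}\Big\}.
\]
The set of $y$ for which it excludes $\xi\neq0$ has volume at most $\alpha\{2\pi e(1-\epsilon)^2\xi^2\}^{n/2}$. On that set $\|y-\xi\one\|^2/n\ge(\bar y-\xi)^2\ge(1-\epsilon)^2\xi^2$. By (\ref{eq:sup}), the interval is valid. Its risk is at most $2\E|\bar Y|/\epsilon+K(H)\alpha^{-1/n}/(1-\epsilon)$. Taking $\epsilon=\alpha^{1/(2n)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
The probability in (\ref{eq:k}) is the error rate when $\sqrt n(\theta-\mu)/\sigma=\delta$, which gives validity. Let $Q(y)=(n-1)s^2+nB(\bar y-\mu)^2$. For any multiplier $k\ge1$, the interval excludes $\xi$ on the set
\[
F=\{y:k^2Q(y)<\|y-\xi\one\|^2\}.
\]
Since $|\{Q<x^2\}|=\omega_nB^{-1/2}x^n$, this set fills at most a fraction $B^{-1/2}k^{-n}$ of any ball about $\xi\one$. The density $f_{\xi,\sigma}$ is a mixture of uniform densities on such balls, so the error rate is at most $B^{-1/2}k^{-n}$. This proves the bound on $k$.

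For a sharper bound, suppose that $\epsilon=1/(k\sqrt B)<1$, and let $d=\sqrt n|\xi-\mu|$. On $F$ we have $\|y-\mu\one\|<\epsilon\|y-\xi\one\|$. Thus $F$ is empty if $d=0$, and otherwise $d/(1+\epsilon)<\|y-\xi\one\|<d/(1-\epsilon)$ on $F$. The second inequality bounds the volume of $F$, and the first bounds the density through (\ref{eq:sup}). The error rate is therefore at most
\[
\omega_nB^{-1/2}k^{-n}\Big(\frac{n}{2\pi e}\Big)^{n/2}\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^n .
\]
It follows that
\[
k(n,B,\alpha)\le\{1+o(1)\}\,(\omega_nB^{-1/2}/\alpha)^{1/n}\sqrt{n/(2\pi e)} .
\]
Under the stated $H$, $m$ is a decreasing function of $Q$, so $V=\omega_nB^{-1/2}Q^{n/2}$. The width is at most $2k\sqrt{Q/n}$, whose expectation is at most $\{1+o(1)\}K(H)\alpha^{-1/n}$. Theorem \ref{thm:one} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Let $R_0$ denote $R_\ge(H,\alpha)$ or $R_=(H,\alpha)$, as appropriate. Given the other groups, (\ref{eq:adapt}) tests each $\xi$ with a fixed test that meets the coverage requirement. This proves the coverage statement.

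For the lower bound, take any multigroup procedure, and regard the other groups, drawn independently from $m$, as auxiliary randomization. Then $C^j$ is a single-group procedure that meets the same requirement, so $\E|C^j|\ge R_0$.

For the upper bound, note that $C_0(y)\subset[-\kappa\|y\|,\kappa\|y\|]$ in both cases. For $C_{0,1}$ this follows from $\|y-\xi\one\|\le k\|y\|$ and $k\le\alpha^{-1/n}$. By Lemma \ref{lem:form}, $R_0$ is also the infimum over nonrandomized procedures. Since $0\le|C\cap I|\le2\kappa\log p$ for every $C$, the choice of $\tilde C$ gives
\begin{equation}
\E|\hat C^j|\le R_0+\frac1p+2\kappa\log p\ \E\!\int|\hat m_j-m|+2\kappa\,\E(\|Y\|-\log p)_+ .
\label{eq:regret}
\end{equation}

Put $h=p^{-1/(4n)}$. By the Poincar\'e inequality on cubes, the $L_1$ bias of the histogram is $O(h\int\|\nabla m\|)=O(h\,\E\sigma^{-1})$. The $O(\sqrt p)$ cubes that meet $\{\|y\|\le1/h\}$ contribute $O(p^{-1/4})$ to its expected random error, by the Cauchy--Schwarz inequality. The remaining cubes contribute at most $2\Pr(\|Y\|>1/h)\le2h\E\|Y\|$.

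The excess over $R_0$ in (\ref{eq:regret}) is thus $o(1)\kappa$, uniformly in $\alpha$. Finally, $R_0/\kappa$ is bounded away from zero on $(0,1/2]$. For small $\alpha$ this follows from Proposition \ref{prop:const} or Theorem \ref{thm:one}, and for the remaining $\alpha$ from (\ref{eq:floor}).
\end{proof}

The proof of Theorem \ref{thm:sim} uses the following lemma, in which the group index is dropped. We write $W=\theta+\varsigma Z$, where $\varsigma=\sigma/\sqrt2$ and $Z$ now has independent standard normal real and imaginary parts. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$ and $H$.

\medskip
\noindent\textbf{Lemma.}
\emph{Let $D\ge2$. For every fixed $(\theta,\sigma)$,}
\begin{equation}
\Pr(|\theta|>DM)\le D^{-n}h_D(\theta,\sigma),\qquad \E\psi_D(W)\ge c_nh_D(\theta,\sigma).
\label{eq:fixed}
\end{equation}
\emph{Under (\ref{eq:hm}) with $a>1/2$,}
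\begin{equation}
\E\psi_D(W)^2\lesssim D^{-2a}J(D),\qquad \E\psi_D(W)\lesssim\alpha^{-1}D^{-n-2a}J(D).
\label{eq:mom}
\end{equation}

\begin{proof}
The event $|\theta|>DM$ requires $|\theta|>D$ and $|Y_i|<|\theta|/D$ for all $i$. Let $x=|\theta|/\sigma$ and let $\phi$ be the standard normal density. Each of the $n$ independent conditions on the $Y_i$ has probability at most $2x\phi(x/2)/D\le\min(1,x)/D$. This proves the first inequality.

By (\ref{eq:bessel}), $\E[\psi_D(W)\mid|W|]\ge0$, so for the second inequality we may assume that $|\theta|>D$. Put $g=\max(|\theta|,\varsigma)$ and $u=|\theta|/g$, so that $1\ge u\ge\min(1,|\theta|/\sigma)$. The event $|W|>g$ has probability at least $1/2$. If $g=|\theta|$, it contains a half-plane through $\theta$. If $g=\varsigma$, its probability is at least $\Pr(|Z|>1)=e^{-1/2}$.

On this event the argument $|W||\theta|/\varsigma^2$ of $A_\ell$ is at least $u$, so $A_{\ell_\pm}\ge2c_nu^{\ell_\pm}$. For even $n$, the conditional mean of $\psi_D$ is then at least $2c_nu^n$. For odd $n$, it is at least
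\[
2c_n\frac{|W|}{D}u^{n+1}\quad\text{if }|W|\le\Lambda D,\qquad
2c_n(\Lambda u^{n+1}+\Lambda^{-1}u^{n-1})\quad\text{if }|W|>\Lambda D .
\]
Both are at least $2c_nu^n$, the first because $|W|/D\ge1/u$ and the second by the inequality of arithmetic and geometric means. This proves (\ref{eq:fixed}).

Under (\ref{eq:hm}), $\sigma$ has density proportional to $\sigma^{-2a-1}e^{-b/\sigma^2}$. Since $|W|\le(|\theta|+|Z|)\max(1,\sigma)$,
\begin{equation}
\Pr(|W|>x\mid\theta,Z)\lesssim(|\theta|+|Z|)^{2a}x^{-2a}\qquad\text{for all }x>0.
\label{eq:tail}
\end{equation}
Also $|\psi_D(W)|\le2\min(|W|/D,\Lambda)1(|W|>D)$, and so
\[
\E\psi_D^2\le4\Pr(|W|>D)+8\int_1^\Lambda x\Pr(|W|>xD)\,dx\lesssim D^{-2a}J(D).
\]

For the mean, we claim that on $\{|W|>x\}$,
\[
\min(1,|W||\theta|/\varsigma^2)\le(2+4|Z|^2)|\theta|/x .
\]
This is immediate if $|\theta|>x/2$, and otherwise follows from $\varsigma|Z|\ge|W|/2$. Together with (\ref{eq:bessel}) and (\ref{eq:tail}), it gives
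\[
0\le\E[1(|W|>x)\cos(\ell_\pm\arg W)]\lesssim x^{-\ell_\pm-2a}.
\]
The weight in the first term of $\psi_D$ equals $1(|W|>D)+\int_1^\Lambda1(|W|>xD)\,dx$. That term therefore has mean $\lesssim D^{-n-2a}$. For even $n$ the second term is the same as the first. For odd $n$, using $D\le\Lambda^{n+2}/\alpha$, the second term has mean
\[
\lesssim\Lambda^{-1}(\Lambda D)^{1-n-2a}\le\alpha^{-1}D^{-n-2a}\Lambda^{2-2a}.
\]
The proof is completed by the inequality
\begin{equation}
\Lambda^{2-2a}=1+(2-2a)\int_1^\Lambda x^{1-2a}\,dx\le J(D),
\label{eq:J}
\end{equation}
which holds because $a>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
\emph{Coverage.} Fix $\bs\theta$ and $\bs\sigma$, and write $N_D=\varepsilon\alpha D^n$. For $D\in\mathcal D$ we have $D\ge2$ and $1\le\Lambda\le(\alpha D^n)^{1/2}\le N_D/4$. As $|\psi_D|\le2\Lambda$, it follows that $|X_{D,l}|\le1/2$. On this range $e^{-x-x^2}\le1-x$, so
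\[
\E\exp(-X_{D,l}-X_{D,l}^2)\le\exp(-\E X_{D,l}).
\]
Put $x_D=c_n\sum_lh_D(\theta_l,\sigma_l)/N_D$. Omitting one group lowers this sum by at most $1/4$. By Markov's inequality and (\ref{eq:fixed}),
\[
\Pr(\hat D_j=D)\le\Pr(T_{D,j}\le1)\le e^{5/4-x_D}.
\]
Since $\hat D_j$ is independent of $M_j$,
\[
\sum_j\Pr(\theta_j\notin C^j)\le\sum_{D\in\mathcal D}e^{5/4-x_D}D^{-n}\sum_jh_D(\theta_j,\sigma_j)
=\frac{\alpha e^{5/4}}{14}\sum_{D\in\mathcal D}x_De^{-x_D}.
\]
Now $x_{2D}\le x_D/2$ and $xe^{-x}\le\min(x,1/x)$, so the last sum is at most $4$. As $4e^{5/4}<14$, (\ref{eq:sim}) holds.

\emph{The equation for $D_*$.} Define
\[
\eta(D)=p\,\alpha^{-2}D^{-2n-2a}J(D).
\]
By (\ref{eq:J}), $DJ'(D)\le J(D)$ wherever the derivative exists, so $J(D)/D$ is nonincreasing. Since $2a>1$, the function $D^{2n}\eta(D)$ is decreasing. Thus $\eta$ decreases continuously from $\infty$ to $0$, and (\ref{eq:dstar}) has a unique solution. Moreover,
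\begin{equation}
\eta(D)\le(D_*/D)^{2n}\ \text{ for }D\ge D_*,\qquad\eta(D)\ge(D_*/D)^{2n}\ \text{ for }D\le D_*.
\label{eq:eta}
\end{equation}

\emph{Upper bound.} Under (\ref{eq:hm}), the bounds (\ref{eq:mom}) show that the mean and variance of $T_{D,j}$ are both $\lesssim\eta(D)$. If the mean is at most $1/2$, Chebyshev's inequality gives
\[
\Pr(\hat D_j>D)\le\Pr(T_{D,j}>1)\lesssim\eta(D).
\]
Otherwise $\eta(D)\gtrsim1$ and the same bound is trivial. Hence, by (\ref{eq:eta}),
\[
\E\hat D_j=\min\mathcal D+\sum_{D\in\mathcal D}D\Pr(\hat D_j>D)\lesssim\alpha^{-1/n}+D_* .
\]
The risk is $2\,\E\hat D_j\,\E M_j$, and $\E M_j<\infty$. This proves part 1.

\emph{Lower bound.} Simultaneous validity implies group-specific validity. By Theorems \ref{thm:one} and \ref{thm:adapt} and (\ref{eq:floor}), the risk is therefore $\gtrsim\alpha^{-1/n}$. It remains to show that it is $\gtrsim D_*$.

Let $\delta\in(0,1)$ be a small constant, to be chosen in terms of $n$ and $H$. Until then, implied constants do not depend on $\delta$. Define $D$ by $\eta(D)=\delta^{-3/2}$. By (\ref{eq:eta}), $D\ge\delta^{3/(4n)}D_*$. If $D<\alpha^{-1/n}$ there is nothing more to prove, so assume that $D\ge\alpha^{-1/n}>1$. We will construct a distribution $H'$ that is hard to distinguish from $H$, but under which narrow regions fail too often.

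\emph{Step 1: the alternative.} Let $G$ be the uniform distribution on $[-D,D]$. Define a signed measure $\nu$ on $[-1,1]$ as follows.
\begin{itemize}
\item If $\Lambda=1$, let $\nu$ be the uniform distribution.
\item If $\Lambda>1$, then $n$ is odd and $\Lambda^{n+2}=\alpha D$. Let $\nu$ have the even polynomial density of degree at most $n-1$ that matches the moments of $G$ of orders $0,2,\ldots,n-1$. By symmetry, all moments up to order $n$ then agree. The density is a fixed linear function of these moments, so its absolute value is $\lesssim D^{n-1}$.
\end{itemize}
With $\lambda=\delta/(\alpha D^n)\le\delta$, put
\[
\pi(d\sigma)=\lambda(\sigma/D)^{n+2}\sigma^{-2a-1}1(D\le\sigma\le2\Lambda D)\,d\sigma,\qquad H'=H+(G-\nu)\otimes\pi .
\]
In both cases $|\nu|\otimes\pi$ has density $\lesssim\delta\sigma^{-2a-1}$. In the second case this is because $D^{n-1}\lambda\Lambda^{n+2}=\delta$. On $[-1,1]\times[1,\infty)$, $H$ has density $\gtrsim\sigma^{-2a-1}$. For small $\delta$, therefore, $H'$ is a probability distribution and $H'\ge G\otimes\pi$. It gives $\sigma$ the same distribution as $H$ does, so its marginal density satisfies $m'\le\E\sigma^{-n}\lesssim1$. We also note from (\ref{eq:J}) that
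\[
\int_1^{2\Lambda}x^{1-2a}\,dx\asymp J(D).
\]

\emph{Step 2: the alternative is hard to detect.} For $|\theta|\le\sigma$ and $\ell\le n+1$, differentiating the normal density gives $|\partial_\theta^\ell f_{\theta,\sigma}|\lesssim\sigma^{-\ell}f_{0,2\sigma}$. For $D\le\sigma\le2\Lambda D$ it follows that
\[
\Big|\int f_{\theta,\sigma}\,(G-\nu)(d\theta)\Big|\lesssim(D/\sigma)^{n+1}f_{0,2\sigma}.
\]
If $\Lambda=1$, this is the case $\ell=0$ together with $\sigma\le2D$. If $\Lambda>1$, it is Taylor's theorem together with the matching of moments. Consequently,
\[
|m'-m|\lesssim\lambda\int_D^{2\Lambda D}(\sigma/D)\,f_{0,2\sigma}\,\sigma^{-2a-1}\,d\sigma .
\]
For $|\theta|\le1\le\sigma$ we have $f_{\theta,3\sigma}\gtrsim f_{0,2\sigma}$, and so $m\gtrsim\int_1^\infty f_{0,2\sigma}\,\sigma^{-2a-1}\,d\sigma$. Applying the Cauchy--Schwarz inequality in $\sigma$ and integrating over $y$,
\[
\int\frac{(m'-m)^2}{m}\lesssim\lambda^2\int_D^{2\Lambda D}(\sigma/D)^2\sigma^{-2a-1}\,d\sigma\asymp\lambda^2D^{-2a}J(D)=\frac{\delta^2\eta(D)}{p}=\frac{\sqrt\delta}{p}.
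\]
The chi-square divergence between the $p$-fold products is thus at most $e^{O(\sqrt\delta)}-1$. For small $\delta$, the distributions of the full data under $H$ and $H'$ are within $1/12$ in total variation.

\emph{Step 3: narrow regions fail under the alternative.} Fix $r_0$ such that $\Pr(\|Y_j\|\le r_0)\ge7/8$ under $H$. If $\|y\|\le r_0$ and $|\theta|\le D\le\sigma$, then $f_{\theta,\sigma}(y)\gtrsim\sigma^{-n}$. For such $y$, since $m'\lesssim1$, the posterior distribution of $\theta$ under $H'$ is at least $\beta G$, where
\[
\beta\asymp\int\sigma^{-n}\,\pi(d\sigma)\asymp\lambda D^{-n-2a}J(D)=\frac{\delta\alpha\eta(D)}{p}=\frac{\alpha}{p\sqrt\delta}.
\]
Choose $\delta$ small enough for Steps 1 and 2 to apply and for $\beta\ge24\alpha/p$.

Let $N$ be the number of groups with $\|Y_j\|\le r_0$ and $|C^j|\le D$. For each of them $G(C^j)\le1/2$, so the posterior probability of a miss is at least $12\alpha/p$. Given all the data and any randomization, the $\theta_j$ are independent. Averaging (\ref{eq:sim}) over $H'$ gives
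\[
\alpha\ge\E_{H'}\big[1-e^{-12\alpha N/p}\big]\ge(1-e^{-3\alpha})\,{\Pr}_{H'}(N\ge p/4).
\]
Since $1-e^{-3\alpha}\ge3\alpha/2$ for $\alpha\le1/2$, the last probability is at most $2/3$. By Step 2 it is at most $3/4$ under $H$, whence $\E_HN\le13p/16$. The expected fraction of groups with $|C^j|>D$ is therefore at least $7/8-13/16=1/16$. The risk is at least $D/16\ge\delta^{3/(4n)}D_*/16$, which proves part 2.

Finally, fix $\alpha$ and let $D\to\infty$. In the three cases of the theorem, $J(D)$ is of order $1$, $\log D$ and $D^{2(1-a)/(n+2)}$ respectively. Substitution in (\ref{eq:dstar}) gives the stated orders.
\end{proof}

\end{document}
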